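\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Loss}{\mathcal{L}}

\title{Why Does Batch Normalization Merely Rescale Binary Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sari, Belbahri and Partovi Nia gave the gradient variance of a Binary Neural Network (BNN) at initialization, with and without Batch Normalization (BatchNorm). We prove their theorem by comparing the two gradients directly. For batch size $B$, one is a constant multiple of the other, up to a linear form whose coefficients are $O(1/B)$. The only property of a binary dot product that this uses is that it is bounded. The variance formula follows with error $O(1/B)$, which is the exact order.
\end{abstract}

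\section{Introduction}

Restricting weights and activations to $\pm1$ makes a network cheap to store and to run \citep{hubara}. It also fixes the variance of the weights at one, so the usual protection against exploding gradients \citep{glorot} is unavailable. The main theorem of \citet{sari} says that BatchNorm \citep{ioffe} supplies the missing scale. Their proof rests on a closed formula for the variance after one layer and on a fourth moment bound, both deferred to an appendix, and then multiplies the one-layer factors. \citet{sari2} restate the theorem, and we know of no other proof.

Several ideas used below are old. \citet{xie} study the Jacobian of one BatchNorm layer for large batches, and \citet{tian} identifies it as a rescaled projection. \citet{panigrahi} discard the gradient through the batch statistics using independence assumptions at each layer, and \citet{wei} and \citet{luther} leave it out of their heuristic calculations. Our contribution is a short induction that justifies this omission through any fixed number of layers. In summary, i) we prove the theorem with no one-layer variance formula for BatchNorm, no moments of the dot products, and no assumption on hidden gradients; ii) as a supplement, we justify the replacement of batch statistics by population values, which the original proof takes for granted; iii) we check that the error term has the right order.

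\section{Preliminaries}

Layer $l$ has $K_l$ neurons and weights $w^l_{k'k}\in\{-1,1\}$. For sample $b\in\{1,\dots,B\}$ it receives activations $x^{l-1}_{bk'}\in\{-1,1\}$ and forms the dot products
\[
s^l_{bk}=\sum_{k'=1}^{K_{l-1}}x^{l-1}_{bk'}w^l_{k'k},\qquad |s^l_{bk}|\le K_{l-1}.
\]
The depth $L$ and the widths are fixed. Every $O(\cdot)$ hides a deterministic constant that depends on them alone.

For one neuron, let $\hat\mu=\frac1B\sum_b s_b$ and $\hat\sigma^2=\frac1B\sum_b(s_b-\hat\mu)^2$. BatchNorm outputs $\gamma\hat s_b+\beta$, where $\hat s_b=(s_b-\hat\mu)/\hat\sigma$. From $\partial\hat\mu/\partial s_b=1/B$ and $\partial\hat\sigma/\partial s_b=\hat s_b/B$ we get
\begin{equation}\label{eq:jac}
\frac{\partial\hat s_a}{\partial s_b}=\frac1{\hat\sigma}\Big(\mathbf 1_{a=b}-\frac{1+\hat s_a\hat s_b}{B}\Big).
\end{equation}

Let $\Loss$ be the loss and $\delta_{bk}=\partial\Loss/\partial s^L_{bk}$ the output gradient. \citet{sari} state their theorem under ``common initialization assumptions'', which we spell out as follows.
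\begin{itemize}
\item[(A1)] The weights are independent uniform signs.
\item[(A2)] Backpropagation gives the activation slope one, as in \citet{glorot}, and $\gamma=1$.
\item[(A3)] The array $\delta$ is independent of the weights and activations. Its entries are centred, with a common variance $v=\V(\partial\Loss/\partial s^L)$ that stays bounded as $B$ grows. Entries of different samples are uncorrelated.
\item[(A4)] In layer $l$, formula \eqref{eq:jac} is evaluated with $\hat\mu=0$ and $\hat\sigma^2=K_{l-1}$.
\end{itemize}
Assumptions (A1), (A4) and $\gamma=1$ are explicit in their paper. Slope one and (A3) are implicit in their one-layer formula, which has no slope factor and no covariance terms. They apply that formula at every layer, whereas (A3) concerns only the last. Conditions of this kind are necessary. Clipping the slope to $\mathbf 1_{[-1,1]}$ would multiply the variance at layer $L-1$ without BatchNorm by $\Pr(|s^{L-1}_{bk}|\le1)$, and BatchNorm annihilates a gradient that is the same for all samples. They also assume independent activations, which Theorem~\ref{thm:main} does not need.

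\section{Effect of BatchNorm on the Gradient}

Write $h^l_{bk}$ for $\partial\Loss/\partial s^l_{bk}$ without BatchNorm, and $g^l_{bk}$ for the same gradient with BatchNorm. We run both backward passes with the same weights, starting from $h^L=g^L=\delta$. By the chain rule, (A2) and \eqref{eq:jac},
\begin{align}
h^l_{bk}&=\sum_{k'=1}^{K_{l+1}}w^{l+1}_{kk'}h^{l+1}_{bk'},\label{eq:plain}\\
g^l_{bk}&=\frac1{\hat\sigma^l_k}\Big(u_{bk}-\frac1B\sum_{a=1}^B(1+\hat s^l_{ak}\hat s^l_{bk})\,u_{ak}\Big),
\qquad u_{bk}=\sum_{k'=1}^{K_{l+1}}w^{l+1}_{kk'}g^{l+1}_{bk'}.\label{eq:bn}
\end{align}
Both are linear forms in $\delta$, with coefficients determined by the weights and activations, so both are centred by (A3). The form $h^l_{bk}$ involves sample $b$ only, and its coefficients are $O(1)$. The average in \eqref{eq:bn} is instead spread over the whole batch. Call such a form $r=\sum_{a,m}c_{am}\delta_{am}$ \emph{diffuse} if every coefficient $c_{am}$ is $O(1/B)$.

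\section{Gradient Variance and Initialization}

\begin{theorem}[\citealp{sari}]\label{thm:main}
Assume (A1)--(A4) and let $1\le l<L$. Without BatchNorm,
\[
\V(h^l_{bk})=v\prod_{j=l+1}^{L}K_j,
\]
and with BatchNorm,
\begin{equation}\label{eq:main}
\V(g^l_{bk})=v\prod_{j=l}^{L-1}\frac{K_{j+1}}{K_{j-1}}+O\Big(\frac vB\Big).
\end{equation}
In particular, the error is $o(1/B^{1-\epsilon})$ for every $0<\epsilon<1$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The signs in \eqref{eq:plain} are independent of each other and of $h^{l+1}$. Hence $\E(h^l_{bk})^2=\sum_{k'}\E(h^{l+1}_{bk'})^2$, which gives the first formula.

Put $\alpha_l=\prod_{j=l}^{L-1}K_{j-1}^{-1/2}$. We claim that
\begin{equation}\label{eq:claim}
g^l_{bk}=\alpha_l h^l_{bk}+r\quad\text{with $r$ diffuse.}
\end{equation}
This holds at layer $L$ with $r=0$. If it holds at layer $l+1$, then $u_{ak}$ is $\alpha_{l+1}h^l_{ak}$ plus a diffuse form. So a given $\delta_{im}$ has coefficient $O(1)$ in $u_{ik}$, and coefficient $O(1/B)$ in each $u_{ak}$ with $a\ne i$. Since $|\hat s^l_{ak}\hat s^l_{bk}|\le K_{l-1}$, its coefficient in the average in \eqref{eq:bn} is $O(1/B)$. The average is therefore diffuse, and dividing by $\hat\sigma^l_k=\sqrt{K_{l-1}}$ gives \eqref{eq:claim} at layer $l$.

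Now square \eqref{eq:claim} and take expectations. By (A3), products of entries from different samples contribute nothing, and $|\E\,\delta_{am}\delta_{am'}|\le v$. Thus each of the $B$ samples contributes $O(v/B^2)$ to $\E r^2$, while only sample $b$ contributes to $\E(h^l_{bk}r)$, by $O(v/B)$. Hence $\V(g^l_{bk})=\alpha_l^2\,\V(h^l_{bk})+O(v/B)$, which is \eqref{eq:main}.\qed

\medskip
Two remarks follow. i) The product in \eqref{eq:main} telescopes to $K_LK_{L-1}/(K_lK_{l-1})$, so the leading term depends only on the widths at the two ends. ii) Since $\E r^2=O(v/B)$, the fixed scale $1/\sqrt{K_{l-1}}$ recommended by \citet{sari} reproduces the gradient itself in mean square, as well as its variance.

\section{Empirical Batch Statistics}

Nothing from here on is needed for Theorem~\ref{thm:main}. A reader may regard (A4) as an approximation that requires proof. It can be traded for the remaining assumption of \citet{sari}:
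\begin{itemize}
\item[(A5)] Given the weights, the entries of each activation array $x^j$ are independent uniform signs.
\end{itemize}
BatchNorm is undefined when $\hat\sigma=0$, and we let such a neuron pass no gradient.

\begin{theorem}\label{thm:emp}
Under (A1)--(A3) and (A5), formula \eqref{eq:main} holds with the true batch means and variances in \eqref{eq:bn}.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:emp}.}
Condition on the weights. At a neuron with $K$ inputs, $s_1,\dots,s_B$ are independent and centred, with variance $K$ and $|s_b|\le K$. Write $\hat\sigma^2-K=A-\hat\mu^2$, where $A=\frac1B\sum_b(s_b^2-K)$. Then
\begin{equation}\label{eq:mom}
\E(\hat\sigma^2-K)=-K/B,\qquad
\E(\hat\sigma^2-K)^2\le2\,\E A^2+2K^2\,\E\hat\mu^2=O(1/B).
\end{equation}
Let $\Omega$ be the event that $|\hat\sigma^2-K|\le\frac12$ at all neurons of layers $l,\dots,L-1$. If it fails, some neuron has $|A|>\frac14$ or $|\hat\mu|>\frac12$. An average of $B$ independent centred variables in $[-M,M]$ exceeds $y>0$ in absolute value with probability at most $2e^{-By^2/(2M^2)}$ \citep{hoeffding}. So $\Pr(\Omega^c)$ is exponentially small in $B$. As $B^2\hat\sigma^2$ is an integer, a nonzero $\hat\sigma$ is at least $1/B$. The coefficients of $g^l_{bk}$ are therefore always bounded by a fixed polynomial in $B$, and $\Omega^c$ contributes $O(v/B)$ to $\E(g^l_{bk})^2$.

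List the batch variances of these neurons in a vector $\hat t$, and their numbers of inputs in $t^*$. For fixed $t$ in the cube $\|t-t^*\|_\infty\le\frac12$, define
\[
q^L=\delta,\qquad q^j_{bk}(t)=(t^j_k)^{-1/2}\sum_{k'}w^{j+1}_{kk'}q^{j+1}_{bk'}(t),\qquad F(t)=\E\,q^l_{bk}(t)^2.
\]
On $\Omega$, both $1/\hat\sigma$ and $\hat s$ are $O(1)$. The induction for \eqref{eq:claim} then applies with $q^j(\hat t)$ in place of $\alpha_jh^j$, and shows that $g^l_{bk}-q^l_{bk}(\hat t)$ is diffuse. Squaring as before, the mean of $(g^l_{bk})^2$ over $\delta$ is $F(\hat t)+O(v/B)$ on $\Omega$.

The function $F$ is a polynomial of fixed degree in the $(t^j_k)^{-1/2}$, with coefficients $O(v)$. So $F$ and its first two derivatives are $O(v)$ on the cube, and on $\Omega$
\[
F(\hat t)=F(t^*)+\nabla F(t^*)\cdot(\hat t-t^*)+O(v\|\hat t-t^*\|^2).
\]
Since $\hat t$ is bounded, \eqref{eq:mom} and the bound on $\Pr(\Omega^c)$ give $\E[F(\hat t);\Omega]=F(t^*)+O(v/B)$. Finally $q^l(t^*)=\alpha_lh^l$, so the mean of $F(t^*)$ over the weights is $\alpha_l^2\,\V(h^l_{bk})$.\qed

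\section{An Exact Check}

One layer can be computed exactly. Assume (A1)--(A5), take $l=L-1$, and drop the neuron index. The $u_a$ involve distinct samples and have variance $K_Lv$. Given the weights, the $\hat s_a$ are independent with mean zero and variance one, and their law does not depend on the weights. Summing the mean squares of the coefficients in \eqref{eq:bn} gives
\[
\V(g^{L-1}_b)=\frac{K_Lv}{K_{L-2}}\cdot\frac{\E(B-1-\hat s_b^2)^2+2(B-1)}{B^2}
=\frac{K_Lv}{K_{L-2}}\cdot\frac{B^2-2B+2+\V(\hat s_b^2)}{B^2}.
\]
The relative error is $-2/B+O(1/B^2)$, so the order in Theorem~\ref{thm:main} cannot be improved. The one-layer formula of \citet{sari} has $B^2+2B-1$ in place of $B^2-2B+2$. The difference is absorbed by the error term of their theorem.

\section{Conclusion}

At initialization, BatchNorm rescales the gradient of a BNN and adds a diffuse term, and this fact yields the theorem of \citet{sari}. Like the original, the result concerns an idealized backward pass at fixed depth and widths, and our constants grow with both. It does not conflict with the explosion that \citet{yang} find when the batch size is fixed and the depth grows.

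\end{document}
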